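# Elicitation and Consistent Estimation of Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give necessary and sufficient conditions for the elicitability of a property that is continuous along mixtures. On any convex class of distributions containing the point masses, such a property is elicitable if and only if it has convex level sets and its plug-in estimator obeys the strong law of large numbers. On the usual classes of densities, it is elicitable if and only if it has convex level sets and is Borel measurable. On both kinds of classes, elicitability is equivalent to the existence of a strongly consistent estimator that respects the pooling of samples. These results remove the continuity in total variation, domination, boundedness, separability and local non-constancy assumed in the characterization of Steinwart, Pasin, Williamson and Zhang. They also cover interval-valued properties such as quantiles.

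**Keywords:** Elicitation, property, scoring function, identification function, consistency, law of large numbers.

## 1. Introduction

A property $T$ summarizes each distribution $P$ in a class $\mathcal P$ by a number $T(P)$. It is elicitable if $T(P)$ is the minimizer of an expected score, as the mean is for the squared error. Such properties are the possible targets of empirical risk minimization. Osband (1985) observed that their level sets are convex. The converse is false, the mode being a counterexample (Heinrich, 2014). What exactly has to be added to convex level sets?

Earlier work adds sufficient regularity conditions. Lambert et al. (2008) treated continuous properties on finite outcome spaces. Steinwart et al. (2014), building on Lambert (2012), proved that convex level sets, identifiability, elicitability and the existence of an order sensitive scoring function are equivalent under three assumptions:

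- $\mathcal P$ consists of the bounded densities, possibly also bounded away from zero, on a separable finite measure space.
- $T$ is continuous in total variation.
- $T$ is strictly locally non-constant.

Steinwart (2015) extended the underlying separation theorem to unbounded densities, retaining domination, norm continuity and local non-constancy. Related representations are known for continuous betweenness preferences (Dekel, 1986) and for monetary risk measures (Weber, 2006; Bellini and Bignozzi, 2015; Delbaen et al., 2016).

The three assumptions are far from necessary. The mean on $\mathbb R$ is not continuous in total variation, quantiles need not be unique, and the empirical distributions on $\mathbb R$ are not dominated. Nor can the assumptions simply be deleted. On the class of all distributions on $[0,1]$, an affine property can be continuous in total variation without being elicitable.

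We show that the missing condition is statistical: the property must be consistently estimable, in a sense that depends on the class. The closest result of this kind is due to Barczy and Páles (2024a). They characterized generalized Z-estimators, as functions of finite samples, by symmetry, internality and an Archimedean axiom imposed on all samples. Their theorem involves no sampling distributions, so integrability does not arise. We use their first two axioms, and derive both an almost sure form of the Archimedean property and integrability from consistency. Our subject is the existence of scoring functions. We do not revisit the description of all scoring functions in Steinwart et al. (2014).

In §2 we state the result for real-valued properties and outline the proof. In §3 we introduce the general setting and relate identification functions to scoring functions. The existence theorems are in §4, and §5 shows that their hypotheses are needed. Proofs are in Appendices A–D.

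## 2. Informal Description of the Result and its Proof

Let $(Y,\mathcal A)$ be an arbitrary measurable space and $\mathcal P$ a convex set of probability measures on it. We write $L_1(\mathcal P)$ for the measurable real functions that are integrable under every $P\in\mathcal P$. A statement holds $\mathcal P$-almost surely if it holds outside a measurable set that is null for every $P\in\mathcal P$.

A property $T:\mathcal P\to\mathbb R$ is *mixture continuous* if $\alpha\mapsto T((1-\alpha)P+\alpha Q)$ is continuous on $[0,1]$ for all $P,Q\in\mathcal P$. It is *elicitable* if some scoring function $S$ satisfies

$$T(P)=\arg\min_t \mathbb E_P S(t,\cdot),\qquad P\in\mathcal P. \tag{1}$$

Such an $S$ is *order sensitive* if the risk strictly increases as $t$ moves away from $T(P)$ in either direction.

**Definition 1** *The class $\mathcal P$ is* order determining *if every $f\in L_1(\mathcal P)$ with $\mathbb E_Pf\ge0$ for all $P\in\mathcal P$ is $\mathcal P$-almost surely non-negative. It is* stable under reweighting *if $hP\in\mathcal P$ whenever $P\in\mathcal P$ and $h$ is measurable with $0<\inf h\le\sup h<\infty$ and $\mathbb E_Ph=1$.*

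A class containing all point masses is clearly order determining. So is a class that is stable under reweighting: take $h$ proportional to $\varepsilon+\mathbf 1_{\{f<0\}}$ and let $\varepsilon\to0$. This covers both classes of Steinwart et al. (2014), all densities, all atomless distributions, and all distributions with a finite $p$-th moment.

A *sample* is an element $x$ of $Y^*:=\bigcup_{n\ge1}Y^n$, and $xz$ is the concatenation of $x$ and $z$. An *estimator* is a map $\tau:Y^*\to[-\infty,\infty]$ that is measurable on each $Y^n$. It is *strongly consistent* if $\tau(\mathsf Y_1,\dots,\mathsf Y_n)\to T(P)$ almost surely whenever the $\mathsf Y_i$ are i.i.d. with law $P\in\mathcal P$. It is *weakly consistent* if this holds in probability.

**Definition 2** *An estimator is* internal *if it is invariant under permutations of the sample and*

$$\min\{\tau(x),\tau(z)\}\le\tau(xz)\le\max\{\tau(x),\tau(z)\},\qquad x,z\in Y^*. \tag{2}$$

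Let $P_x$ be the empirical distribution of $x$. The real-valued case of our main result, Corollary 8, is the following.

**Theorem 3** *Let $\mathcal P$ be convex and order determining, and let $T:\mathcal P\to\mathbb R$ be non-constant and mixture continuous. Then the following are equivalent:*

*i) $T$ has a strongly consistent internal estimator.*

*ii) For each $t$ in the interior of $\operatorname{im}T$ there is $V(t,\cdot)\in L_1(\mathcal P)$ such that, for all $P\in\mathcal P$,*

$$\mathbb E_PV(t,\cdot)>0\ \text{ if }t>T(P),\qquad \mathbb E_PV(t,\cdot)<0\ \text{ if }t<T(P). \tag{3}$$

*iii) $T$ is elicitable.*

*iv) $T$ has a non-negative order sensitive scoring function.*

*If $\mathcal P$ contains all point masses, these are also equivalent to:*

*v) $T$ has convex level sets, and $x\mapsto T(P_x)$ is a strongly consistent estimator.*

*If $\mathcal P$ is dominated and stable under reweighting, they are also equivalent to each of:*

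*vi) $T$ has convex level sets and is Borel measurable for the total variation metric.*

*vii) $T$ has convex level sets and a weakly consistent estimator.*

Thus, on the usual classes of densities, a mixture continuous property with convex level sets is elicitable as soon as any procedure estimates it consistently. Mixture continuity is the only continuity assumed. It is also forced by (3), since $\mathbb E_PV(t,\cdot)$ is affine in $P$.

The main step is *i)* ⇒ *ii)*, which we prove for every convex class. Fix a level $t$. By (2), the sets of samples $\{\tau<t\}$ and $\{\tau\ge t\}$ are closed under concatenation. Hence each observation has a weight in a totally ordered vector space such that $\tau(x)<t$ exactly when the total weight of $x$ is positive. We need these weights to be real, measurable and integrable, whereas initially one weight may be infinitely larger than another.

Call an observation decisive if it outweighs all earlier observations of the opposite sign. We split one i.i.d. sequence at random into two subsequences whose laws have bounded densities with respect to each other, but lie on different sides of $t$. Each decisive observation has a fixed chance of entering the subsequence in which it forces an error. Strong consistency therefore permits only finitely many decisive observations. This yields a largest order of magnitude among the weights and, by a theorem of Kesten, their integrability.

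For *vi)* ⇒ *ii)* we separate the two sides of $t$ by an affine function given by an explicit formula in $T$. This function is Borel, and a Baire category argument shows that it is an expectation.

## 3. From Identification Functions to Scoring Functions and Back

From now on $\mathcal P$ is convex, and a *property* assigns to each $P\in\mathcal P$ a non-empty compact interval $T(P)=[T_-(P),T_+(P)]$. Let $A$ be the union of these intervals and $I$ the interior of the convex hull of $A$. We always assume:

**A1 (Mixture continuity).** On each segment of $\mathcal P$, $T_+$ is upper semicontinuous and $T_-$ is lower semicontinuous.

**A2 (Attained levels).** $I\neq\emptyset$, and for each $t\in I$ there is $Q_t\in\mathcal P$ with $T(Q_t)=\{t\}$.

For real-valued $T$, these assumptions say only that $T$ is mixture continuous and non-constant. They also hold for the interval of $\beta$-quantiles, $0<\beta<1$, on all distributions on $\mathbb R$.

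We say that $T$ has *convex level sets* if

$$T(P)\cap T(Q)\ne\emptyset\quad\Longrightarrow\quad T((1-\alpha)P+\alpha Q)=T(P)\cap T(Q),\qquad 0<\alpha<1. \tag{4}$$

This is the selective CxLS* property of Fissler et al. (2021), and it is the usual notion when $T$ is real-valued. Consistency of an estimator now means that its distance to $T(P)$ tends to zero.

A *scoring function* is a map $S:A\times Y\to(-\infty,\infty]$ whose risks $R_P(t):=\mathbb E_PS(t,\cdot)$ exist in $[-\infty,\infty]$. It *elicits* $T$ if each $R_P$ has a finite minimum, attained exactly on $T(P)$. For real-valued $T$, finiteness already follows from (1): the minimum is strictly below another risk, and a risk $-\infty$ at $t$ would pass to mixtures with $T\neq t$. We call $S$ *order sensitive* if, in addition, $R_P$ is strictly decreasing up to $T_-(P)$ and strictly increasing from $T_+(P)$ on. The scoring functions we construct can take the value $+\infty$ only at endpoints of $A$, as the logarithmic score does.

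For $t\in I$ and an affine $v:\mathcal P\to\mathbb R$, consider the conditions

$$t>T_+(P)\Rightarrow v(P)>0,\qquad t<T_-(P)\Rightarrow v(P)<0, \tag{5}$$

$$v(P)>0\Rightarrow t\ge T_+(P),\qquad v(P)<0\Rightarrow t\le T_-(P), \tag{6}$$

for all $P\in\mathcal P$. For real-valued $T$, (5) implies (6). A function $f\in L_1(\mathcal P)$ *identifies the level $t$* if $v(P):=\mathbb E_Pf$ satisfies both conditions.

A map $V:I\times Y\to\mathbb R$ is a *weak identification function* if $V(t,\cdot)$ identifies $t$ for every $t\in I$. It is a *monotone identification function* if it is also jointly measurable, non-decreasing in $t$, and satisfies

$$\mathbb E_PV(t,\cdot)>0\iff t>T_+(P),\qquad t\in I,\ P\in\mathcal P. \tag{7}$$

The first two parts of the next theorem adapt classical constructions; compare Steinwart et al. (2014, Theorem 7) and Huber (1964). We write $V^\pm$ for the positive and negative parts of $V$.

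**Theorem 4** *Let $V$ be a monotone identification function for $T$.*

*i) For every bounded and Lebesgue integrable $w:I\to(0,\infty)$,*

$$S(t,y):=\int_I\big(\mathbf 1_{\{r<t\}}V^+(r,y)+\mathbf 1_{\{r>t\}}V^-(r,y)\big)\,w(r)\,dr \tag{8}$$

*is a non-negative, measurable, order sensitive scoring function. On $I\times Y$ it is finite and locally Lipschitz in $t$ for each $y$.*

*ii) With $\inf\emptyset:=\sup I$, a strongly consistent internal estimator is given by*

$$\tau_V(x):=\inf\Big\{t\in I:\sum_iV(t,x_i)>0\Big\}. \tag{9}$$

*iii) If $\mathcal P$ is dominated, then for all $t\in I$ outside a countable set,*

$$\mathbb E_PV(t,\cdot)=0\iff t\in T(P),\qquad P\in\mathcal P. \tag{10}$$

Steinwart et al. (2014) call $T$ *identifiable* if some $V$ satisfies (10) for almost all $t$. Without domination, an elicitable property may admit no such function at any level (see §5). This is why we work with changes of sign.

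**Theorem 5** *Let $\mathcal P$ be order determining. If $T$ is elicitable, it has a weak identification function. If it has a weak identification function, it has a monotone one.*

The idea of rescaling an identification function to make it monotone is known. It appears, under smoothness assumptions, in Finocchiaro and Frongillo (2018) for finite $Y$ and in Barczy and Páles (2024b) for finite samples. Here it also provides joint measurability, so no measurable selection theorem is needed.

## 4. Existence of Identification and Scoring Functions

Our first existence theorem requires nothing of $\mathcal P$ beyond convexity.

**Theorem 6** *A property has a monotone identification function if and only if it has convex level sets and a strongly consistent internal estimator. For real-valued properties, the condition on the level sets may be omitted.*

A *Borel selection* of $T$ is a map $\theta:\mathcal P\to\mathbb R$ with $\theta(P)\in T(P)$ that is Borel for the total variation metric.

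**Theorem 7** *Let $\mathcal P$ be dominated and stable under reweighting. If $T$ has convex level sets and a Borel selection, then it has a weak identification function.*

Together with §3, these theorems give the main result.

**Corollary 8** *Let $\mathcal P$ be convex and order determining, and let $T$ satisfy **A1** and **A2**. Then the following are equivalent:*

*i) $T$ has convex level sets and a strongly consistent internal estimator.*

*ii) $T$ has a weak identification function.*

*iii) $T$ is elicitable.*

*iv) $T$ has a non-negative, measurable, order sensitive scoring function.*

*If $\mathcal P$ contains all point masses, these are also equivalent to:*

*v) $T$ has convex level sets, and $x\mapsto T_+(P_x)$ is a strongly consistent estimator.*

*If $\mathcal P$ is dominated and stable under reweighting, they are also equivalent to each of:*

*vi) $T$ has convex level sets and a Borel selection.*

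*vii) $T$ has convex level sets and a weakly consistent estimator.*

The next statement uses the classes and definitions of Steinwart et al. (2014). It contains the equivalences of their Theorem 5, and shows that continuity in total variation is needed only for boundedness.

**Corollary 9** *Let $\mu\neq0$ be any finite measure. Let $\mathcal P$ be the class of distributions with a bounded $\mu$-density, or the subclass whose densities are also bounded away from zero. For a non-constant, mixture continuous $T:\mathcal P\to\mathbb R$, the following are equivalent:*

*i) $T$ is Borel and has convex level sets.*

*ii) $T$ is identifiable.*

*iii) $T$ is elicitable.*

*iv) $T$ has a real-valued, non-negative, order sensitive scoring function.*

*If these hold and $T$ is continuous in total variation, then $V$ can be chosen bounded and satisfying (7), and $S$ can be chosen bounded and Lipschitz in $t$, uniformly in $y$.*

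Condition *v)* of Corollary 8 is often easy to check.

**Corollary 10** *Let $Y$ be a complete separable metric space, and let the convex class $\mathcal P$ contain all point masses. Let $T:\mathcal P\to\mathbb R$ be non-constant and continuous, either for the weak topology or, if $\mathcal P$ has finite $p$-th moments, for the $p$-Wasserstein distance, $1\le p<\infty$. Then $T$ is elicitable if and only if its level sets are convex.*

## 5. Examples

All properties in this section are real-valued and mixture continuous, and have convex level sets.

**Domination is needed in *vi)* and *vii)*.** On all distributions on $[0,1]$, let $T(P)$ be the total mass of the atoms of $P$. This property is affine and Lipschitz in total variation. The fraction of observations whose value occurs at least twice is a strongly consistent estimator. However, $T(P_x)=1$ for every sample, so $T$ is not elicitable by *v)*.

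**Almost sure convergence is needed in *i)* and *v)*.** Let $\mathcal P$ consist of the distributions on $\mathbb R$ under which the sample mean converges in probability to a finite constant $T(P)$. This class is convex and contains the point masses, and $T$ is affine. Its plug-in estimator is internal and weakly consistent. Under a symmetric law with $P(|\mathsf Y|>s)\sim1/(s\log s)$, the sample mean tends to zero in probability but not almost surely. Hence $T$ is not elicitable.

**Stability and measurability are needed in *vi)*.** The continuous densities $h$ on $[0,1]$ form a dominated, order determining class. The property $T(h):=h(0)=\lim_n n\int_0^{1/n}h$ is affine and Borel. If $f$ identified the level $1$, Lemma 12 below would give $\int fh=c(1-h(0))$ with $c>0$. Evaluation at $0$ would then be integration against the integrable function $1-f/c$, which is impossible. So $T$ is not elicitable.

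A Hahn–Banach extension of evaluation at $0$ to $L_\infty$ defines an affine property on all bounded densities. That class is stable under reweighting, and the same argument shows that the property is not elicitable.

**Some condition on $\mathcal P$ is needed for *iii)* ⇒ *ii)*.** On the continuous, strictly decreasing densities on $[0,1]$, let $T(h)$ be the solution of $h(t)=1$. The score $t-\mathbf 1_{\{y\le t\}}$ elicits $T$, since its risk has derivative $1-h(t)$. If $f$ identified a level $t$, Lemma 12 would give $h(t)=\int(1-f/c)h$ on this class. By linearity the same would hold for all $h\in C^1[0,1]$, which is again impossible.

**Equation (10) can fail at every level.** On the finitely supported distributions on $\mathbb R$, let $T$ be elicited by $\frac12(t-y)^2+|t-y|$. Then $t-y+\operatorname{sign}(t-y)$ satisfies (3). We have $T((1-\alpha)\delta_t+\alpha\delta_{t+1})=t$ exactly for $\alpha\le1/3$. Thus no level set is the zero set of an affine function.

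## Appendix A. Proofs for Section 3

**Lemma 11** *Let $P,Q\in\mathcal P$, $P_\alpha:=(1-\alpha)P+\alpha Q$, $t\in I$, and let $v:\mathcal P\to\mathbb R$ be affine.*

*i) If $T_-(P)\le t\le T_+(Q)$, then $t\in T(P_\alpha)$ for some $\alpha\in[0,1]$.*

*ii) If $v\ge0$ on $\{T_+<t\}$ and $v$ takes a negative value, then $v>0$ on $\{T_+<t\}$. The symmetric statement holds on $\{T_->t\}$.*

*iii) If $T$ has convex level sets, then (5) implies (6).*

*iv) If $T$ has convex level sets, then $T_+(P_\alpha)$ lies between $T_+(P)$ and $T_+(Q)$.*

*v) If $T$ is elicitable, then it has convex level sets.*

**Proof** *i).* The sets $\{\alpha:T_-(P_\alpha)\le t\}$ and $\{\alpha:T_+(P_\alpha)\ge t\}$ are closed and non-empty, and they cover $[0,1]$. Hence they intersect.

*ii).* Let $T_+(P)<t$ and $v(Q)<0$. For small $\alpha>0$, **A1** gives $T_+(P_\alpha)<t$. Thus $v(P_\alpha)\ge0$, which forces $v(P)>0$.

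*iii).* By symmetry it suffices to show $v(P)\le0$ when $t<T_+(P)$. If $t<T_-(P)$, use (5). Otherwise pick $s\in(t,T_+(P))$, so that $s\in T(P)\cap I$. By (4), all proper mixtures of $P$ and $Q_s$ have the value $\{s\}$, so $v$ is negative on them. Let the weight of $Q_s$ tend to zero.

*iv).* Otherwise there are $s<u$ in $I$ lying strictly between $T_+(P_\alpha)$ and the interval spanned by $T_+(P)$ and $T_+(Q)$. For $M\in\{P,P_\alpha,Q\}$, put $M^\varepsilon:=(1-\varepsilon)M+\varepsilon Q_u$ with $\varepsilon>0$ small. If $T_+(M)<s$, then $T_+(M^\varepsilon)<s$ by **A1**. If $T_+(M)>u$, then $T_-(M^\varepsilon)>s$, by (4) when $u\in T(M)$ and by **A1** otherwise.

Thus $T(P^\varepsilon)$ and $T(Q^\varepsilon)$ lie strictly on one side of $s$, and $T(P_\alpha^\varepsilon)$ lies strictly on the other. By *i)*, the segment from $P^\varepsilon$ to $Q^\varepsilon$ has a point on each side of $P_\alpha^\varepsilon$ whose value contains $s$. This contradicts (4).

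*v).* For $0<\alpha<1$ and $s\in A$ we have $R_{P_\alpha}(s)\ge(1-\alpha)\min R_P+\alpha\min R_Q$, with equality exactly when $s\in T(P)\cap T(Q)$. ■

**Lemma 12** *Let $d,e$ be affine functions on a convex set, each taking both signs. If $d>0$ implies $e\ge0$, then $e\ge cd$ for some $c>0$. If also $d<0$ implies $e\le0$, then $e=cd$.*

**Proof** The image of $(d,e)$ is convex and misses the quadrant $\{\xi>0,\eta<0\}$. So there are $(a,b)\ne0$ and $\gamma$ with $b\eta-a\xi\ge\gamma$ on the image and $b\eta-a\xi\le\gamma$ on the quadrant. The latter gives $a,b,\gamma\ge0$. If $b=0$ then $d\le0$, and if $a=0$ then $e\ge0$. Both are excluded, so $c:=a/b$ works.

Under the additional assumption, the same argument gives $e\le c'd$. Then $(c'-c)d\ge0$, so $c'=c$. ■

**Lemma 13** *Let $J\subset I$ be countable and dense, and let $f_r$ identify the level $r$ for each $r\in J$. Suppose that for all $r<s$ in $J$ there is $c>0$ with $cf_r\le f_s$ $\mathcal P$-almost surely. Then $T$ has a monotone identification function. The supposition always holds if $\mathcal P$ is order determining.*

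**Proof** For $r<s$, (5) and (6) show that $\mathbb E_Pf_r>0$ implies $\mathbb E_Pf_s>0$. Both expectations take both signs by **A2**, so Lemma 12 gives the last assertion.

Fix $r_0\in J$. On each finite subset of $J$ containing $r_0$, rescaling neighbours in turn gives constants $\lambda_r>0$, with $\lambda_{r_0}=1$, such that $\lambda_rf_r$ is almost surely non-decreasing in $r$. Choose $a,b\in I$ with $a<\min\{r,r_0\}$ and $b>\max\{r,r_0\}$. Integrating the inequality between $\lambda_rf_r$ and $f_{r_0}$ shows that $\lambda_r$ lies between the positive numbers

$$\mathbb E_{Q_a}f_{r_0}/\mathbb E_{Q_a}f_r\qquad\text{and}\qquad\mathbb E_{Q_b}f_{r_0}/\mathbb E_{Q_b}f_r .$$

These bounds do not depend on the finite subset. A diagonal argument therefore gives positive constants $(\lambda_r)_{r\in J}$ such that $\lambda_rf_r(y)$ is non-decreasing in $r\in J$ for all $y$ outside one $\mathcal P$-null set. Put $V:=0$ on that set, and elsewhere

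$$V(t,y):=\sup_{r\in J,\ r<t}\lambda_rf_r(y).$$

Then $V$ is jointly measurable and non-decreasing in $t$. For $r<t<s$ with $r,s\in J$, we have $\lambda_rf_r\le V(t,\cdot)\le\lambda_sf_s$ off the null set. This gives finiteness, integrability and (5).

By monotone convergence, $\mathbb E_PV(t,\cdot)=\sup_{r<t}\lambda_r\mathbb E_Pf_r$. If this is positive, then $T_+(P)\le r$ for some $r<t$. If it is negative, then $r\le T_-(P)$ for all $r<t$ in $J$. This proves (6) and (7). ■

**Proof [Theorem 4]** *i).* Measurability follows from Tonelli's theorem. For $s,t\in I$, monotonicity gives $S(t,y)\le\|w\|_1|V(t,y)|$, and $S(t,y)-S(s,y)=\int_s^tV(r,y)w(r)\,dr$. This proves finiteness and the local Lipschitz property.

Fix $P$ and put $u_\pm(r):=\mathbb E_PV^\pm(r,\cdot)$. For $s<t$ in $A$,

$$R_P(s)=U+\int_s^tu_-w\,dr,\qquad R_P(t)=U+\int_s^tu_+w\,dr,$$

where $U:=\int_{r<s}u_+w\,dr+\int_{r>t}u_-w\,dr$. Pick $r_0\in(s,t)$ and let $K:=\mathbb E_P|V(r_0,\cdot)|$. Monotonicity gives $U\le K\|w\|_1$ and $\min\{u_+,u_-\}\le K$ on $I$.

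If $T_+(P)\le s$, then $u_+>u_-$ on $(s,t)$, so $R_P(s)$ is finite and less than $R_P(t)$. The case $t\le T_-(P)$ is symmetric. If $s,t\in T(P)$, then $u_+=u_-$ on $(s,t)$ by (6), so the two risks are finite and equal.

*ii).* The infimum in (9) may be restricted to rational $t$, so $\tau_V$ is measurable. It is clearly permutation invariant. The sets $U_x:=\{t\in I:\sum_iV(t,x_i)>0\}$ are upper subsets of $I$, and $U_x\cap U_z\subset U_{xz}\subset U_x\cup U_z$. This gives (2). Consistency follows from (5) and the strong law of large numbers, applied at all rational $t\in I$.

*iii).* Let $\mu$ be a dominating probability measure. The non-decreasing function $t\mapsto\mathbb E_\mu\arctan V(t,\cdot)$ has at most countably many discontinuities. At any other $t$, we have $V(s,\cdot)\downarrow V(t,\cdot)$ $\mu$-almost surely as $s\downarrow t$. If $t\in T(P)$, then $\mathbb E_PV(s,\cdot)\ge0$ for $s>t$ by (6), and $\mathbb E_PV(t,\cdot)\le0$ by (7). Hence $\mathbb E_PV(t,\cdot)=0$. The converse follows from (5). ■

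**Proof [Theorem 5]** The second assertion follows from Lemma 13. For the first, let $S$ elicit $T$, and let $t\in I$ and $P\in\mathcal P$. By **A2** and Lemma 11 *i)*, some mixture giving positive weight to $P$ has a value containing $t$. Its risk at $t$ is finite, so $S(t,\cdot)$ is $P$-integrable. Replacing infinite values by zero, we may assume $S(t,\cdot)\in L_1(\mathcal P)$ for all $t\in I$.

We next use an argument going back to Nau (1985). For $s<u$ in $I$, put $d(P):=R_P(u)-R_P(s)$, so that $d(Q_s)>0>d(Q_u)$. Suppose $T_-(P)\le s$. Then $s\in T((1-\alpha)P+\alpha Q_u)$ for some $\alpha<1$, and therefore $(1-\alpha)d(P)+\alpha d(Q_u)\ge0$. Hence $d(P)\ge0$. The inequality is strict if $T_+(P)<s$, because then $\alpha>0$. Symmetrically, $T_+(P)\ge u$ implies $d(P)\le0$.

Fix $t\in I$ and a strictly increasing sequence $s_n\to t$ in $I$. Let $d_n$ be the function $d$ for the pair $(s_n,s_{n+1})$. Then

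$$d_n(P)>0\ \Longrightarrow\ T_+(P)<s_{n+1}\ \Longrightarrow\ d_{n+1}(P)>0 .$$

By Lemma 12, there are positive multiples $F_n$ of $S(s_{n+1},\cdot)-S(s_n,\cdot)$ whose expectations are non-decreasing in $n$ under every $P$. As $\mathcal P$ is order determining, $(F_n)$ is $\mathcal P$-almost surely non-decreasing.

Choose $u>t$ in $I$. For each $P$, **A1** gives $\alpha\in(0,1)$ with $T_-((1-\alpha)Q_u+\alpha P)>t$. Hence

$$\alpha\,\mathbb E_PF_n\le-(1-\alpha)\,\mathbb E_{Q_u}F_n\le-(1-\alpha)\,\mathbb E_{Q_u}F_1 .$$

Let $f:=\sup_nF_n$ where this is finite, and $f:=0$ elsewhere. By monotone convergence, $f\in L_1(\mathcal P)$ and $\mathbb E_Pf=\sup_n\mathbb E_PF_n$. This is positive if $T_+(P)<t$ and non-positive if $T_-(P)>t$. By parts *ii)*, *iii)* and *v)* of Lemma 11, $f$ identifies $t$. ■

## Appendix B. A Separation Theorem for Samples

This appendix does not involve $T$. Let $Y^*$ be partitioned into two measurable, permutation invariant sets $C$ and $D$, both closed under concatenation. Call $P$ *$C$-typical* if, almost surely, all sufficiently long initial segments of an i.i.d. sequence with law $P$ lie in $C$. Define *$D$-typical* in the same way.

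**Theorem 14** *Let $\mathcal P$ be convex, and let $P_1,P_2\in\mathcal P$. Assume that for each $M\in\mathcal P$ there is $\alpha\in(0,1)$ such that $(1-\alpha)P_1+\alpha M$ is $C$-typical and $(1-\alpha)P_2+\alpha M$ is $D$-typical.*

*Then there are $f\in L_1(\mathcal P)$ and $Y_0\in\mathcal A$, with $P(Y_0)=1$ for all $P\in\mathcal P$, such that $P\mapsto\mathbb E_Pf$ takes both signs and every sample $x$ with entries in $Y_0$ satisfies*

$$\sum_if(x_i)>0\Rightarrow x\in C,\qquad\sum_if(x_i)<0\Rightarrow x\in D. \tag{11}$$

We use two facts about random walks. First, a walk whose i.i.d. steps are integrable, have mean at most zero, and are not almost surely zero is almost surely negative infinitely often. For mean zero this is due to Chung and Fuchs (1951). The second fact goes back to Kesten (1970); see also Erickson (1973). We include a proof of the form we need.

**Lemma 15** *Let $Z_1,Z_2,\dots$ be i.i.d. with values in $[0,\infty)$ and partial sums $W_n$, where $W_0=0$. If almost surely $Z_{n+1}>W_n$ for only finitely many $n$, then $\mathbb EZ_1<\infty$.*

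**Proof** Let $\varphi(s):=\Pr(Z_1>s)$. By the conditional Borel–Cantelli lemma, $H:=\sum_{n\ge0}\varphi(W_n)$ is almost surely finite. Choose $K$ with $\Pr(H>K)\le1/2$.

Given $u\ge0$, let $\sigma$ be the first $n$ with $\sum_{k\le n}\varphi(W_k)>u$. On $\{\sigma<\infty\}=\{H>u\}$ we have

$$H\le u+1+\sum_{k\ge1}\varphi(W_{\sigma+k}-W_\sigma).$$

The strong Markov property gives $\Pr(H>u+1+K)\le\frac12\Pr(H>u)$. Thus $\mathbb EH<\infty$. Note that $\mathbb EH=\mathbb EU(Z_1)$, where $U(z):=\sum_{n\ge0}\Pr(W_n<z)$.

Suppose $\mathbb EZ_1=\infty$, so that $m(z):=\mathbb E\min\{Z_1,z\}\to\infty$. For $z>0$, taking expectations in

$$z\le\sum_{n\ge0}\mathbf 1_{\{W_n<z\}}\min\{Z_{n+1},z\}$$

gives $z\le U(z)m(z)$. Since $U$ and $m$ are non-decreasing, it follows that $\min\{Z_1,z\}/m(z)\le U(Z_1)$. The left side has expectation one and tends to zero as $z\to\infty$. This contradicts dominated convergence. ■

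**Proof [Theorem 14]** *Step 1: an ordered vector space.* Let $G$ be the rational vector space with basis $(e_y)_{y\in Y}$, and put $e_x:=\sum_ie_{x_i}$ for a sample $x$. Let $\tilde C$ and $\tilde D$ consist of the positive rational multiples of the $e_x$ with $x\in C$ and $x\in D$, respectively. Both are closed under addition. They are disjoint, since otherwise a repetition of a sample in $C$ would be a permutation of a repetition of a sample in $D$.

Hence $\tilde C\cup(-\tilde D)\cup(\tilde C-\tilde D)$ is a convex cone over $\mathbb Q$ that omits $0$. By Zorn's lemma it lies in a maximal such cone $K$. If $u\ne0$ and $-u\notin K$, then the cone generated by $K$ and $u$ still omits $0$, so $u\in K$. Thus $K$ is the set of positive elements of a total vector order on $G$, and

$$x\in C\iff e_x>0,\qquad x\in D\iff e_x<0 .$$

The *sign* of $y\in Y$ is the sign of $e_y$. Write $y\preceq z$ if $|e_y|\le k|e_z|$ for some $k\in\mathbb N$. This is a total preorder, with strict part $\prec$ and equivalence $\sim$.

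The order need not be measurable. However, when $y$ and $z$ have opposite signs, the comparison of $l|e_y|$ with $k|e_z|$ is decided by whether $l$ copies of $y$ and $k$ copies of $z$ form a sample in $C$. These comparisons are therefore jointly measurable. In particular, the sets

$$B_y:=\{z\text{ of sign opposite to }y:\ y\prec z\},\qquad B'_y:=\{z\text{ of sign opposite to }y:\ y\preceq z\}$$

are sections of sets in $\mathcal A\otimes\mathcal A$.

*Step 2: decisive observations.* Fix $P\in\mathcal P$, let $M:=(P+P_1+P_2)/3$, and take $\alpha$ from the hypothesis. Put

$$P^+:=(1-\alpha)P_1+\alpha M,\qquad P^-:=(1-\alpha)P_2+\alpha M,\qquad\nu:=(P^++P^-)/2 .$$

Since $\alpha M\le P^\pm\le3M$, these measures are equivalent, and $dP^\pm/d\nu\ge\alpha/3$.

Let $(X_n,L_n)$ be i.i.d., where $L_n$ is a fair random sign and $X_n$ has law $P^{L_n}$ given $L_n$. Then $X_n$ has law $\nu$, and the subsequences with labels $+$ and $-$ are i.i.d. with laws $P^+$ and $P^-$. Given the whole sequence $(X_n)$, the labels are independent, and each takes either value with probability at least $\alpha/6$.

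Call $n$ *decisive* if $|e_{X_n}|$ exceeds the sum of $|e_{X_i}|$ over those $i<n$ for which $X_i$ has sign opposite to $X_n$. This event is measurable, since it is decided by the membership of a subsample in $C$. If $n$ is decisive, then for every subsample $x$ of $(X_1,\dots,X_n)$ that includes the $n$-th term, $e_x$ has the sign of $X_n$.

On the event that infinitely many $n$ are decisive, the second Borel–Cantelli lemma, applied conditionally on $(X_n)$, gives infinitely many decisive $n$ whose label is opposite to the sign of $X_n$. Then the $+$ subsequence has infinitely many initial segments in $D$, or the $-$ subsequence has infinitely many in $C$. Both events are null. So almost surely only finitely many $n$ are decisive.

*Step 3: a largest order of magnitude.* We claim that $\nu(B'_y)>0$ for $\nu$-almost all $y$. Suppose, for example, that this fails on a non-null set of positive $y$. With positive probability, an i.i.d. sequence with law $P^-$ then starts with such a $y$ and never visits $B'_y$. All its negative terms $z$ satisfy $k|e_z|<e_y$ for every $k$, so all its initial segments lie in $C$. This contradicts the $D$-typicality of $P^-$. Negative $y$ are handled with $P^+$.

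By Step 2, the claim and Fubini's theorem, we can fix a realization of $(X_n)$ such that:

- only finitely many indices are decisive;
- $\nu(B'_{X_j})>0$ for all $j$;
- the sequence visits each set $B_{X_j}$ or $B'_{X_j}$ that has positive $\nu$-measure.

If $X_i\prec X_n$ for all $i<n$, then $n$ is decisive. So the realization has a $\preceq$-largest term $X_j$. It also has a term in $B'_{X_j}$, which is equivalent to $X_j$ and has the opposite sign. Name these two points $p$ and $q$, with $p$ positive.

The realization visits neither $B_p$ nor $B_q$, so both sets are $\nu$-null. Therefore

$$Y_0:=\{y:y\preceq p\}=Y\setminus(B_p\cup B_q)$$

is measurable and has $\nu$-measure one. Moreover, $B'_p\cap Y_0$ has positive $\nu$-measure, and all its points are equivalent to $p$.

*Step 4: real and integrable weights.* On the subspace $G_0:=\{u\in G:|u|\le ke_p\text{ for some }k\in\mathbb N\}$, define

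$$\pi(u):=\sup\{b\in\mathbb Q:be_p\le u\}=\inf\{b\in\mathbb Q:be_p\ge u\}.$$

The two expressions show that $\pi$ is $\mathbb Q$-linear and monotone, and that every monotone $\mathbb Q$-linear map $G_0\to\mathbb R$ is a multiple of $\pi$.

Put $g(y):=\pi(e_y)$ on $Y_0$ and $g:=0$ elsewhere. Then $g$ satisfies (11), and $g(y)\ne0$ exactly when $y\sim p$. For $y\in Y_0$, let $z$ be the one of $p,q$ with sign opposite to $y$. Then

$$|g(y)|=|g(z)|\cdot\sup\{k/l:\ k\ge0,\ l\ge1\text{ integers},\ l|e_y|>k|e_z|\}.$$

Hence $g$ is measurable by Step 1.

Return to the random sequence, which almost surely stays in $Y_0$. If $|g(X_n)|>\sum_{i<n}|g(X_i)|$, then $n$ is decisive by the monotonicity of $\pi$. Step 2 and Lemma 15 give $g\in L_1(\nu)$. As $\nu\ge\alpha M$, the function $g$ is integrable under $P$, $P_1$ and $P_2$, and $Y_0$ has probability one under each of them.

By Step 3, $g$ is not $P^+$-almost surely zero. If $\mathbb E_{P^+}g\le0$, the corresponding random walk would be negative infinitely often. By (11), this contradicts the $C$-typicality of $P^+$. Together with the symmetric argument we obtain $\mathbb E_{P^+}g>0>\mathbb E_{P^-}g$. Subtraction gives $\mathbb E_{P_1}g>\mathbb E_{P_2}g$, and so $(P_1+P_2)(g\ne0)>0$.

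*Step 5: independence of $P$.* Let another $\hat P\in\mathcal P$ lead to $\hat p$, $\hat Y_0$ and $\hat g$. The set $\hat Y_0$ has full measure under $P_1+P_2$, so it contains a point $y$ with $g(y)\neq0$. Thus $p\sim y\preceq\hat p$, and by symmetry $p\sim\hat p$.

Both constructions therefore yield the same $Y_0$ and $G_0$, and $\hat g$ is a positive multiple of $g$. Consequently $\hat P(Y_0)=1$ and $g\in L_1(\hat P)$. So $f:=g$ has all the required properties. ■

## Appendix C. Borel Affine Functions are Expectations

Let $\mathcal M:=\{cP:c>0,\ P\in\mathcal P\}$, equipped with the total variation metric. We extend $T$ and its selections to $\mathcal M$ by normalizing the argument. We extend affine functions by positive homogeneity, which makes them additive. Both extensions preserve Borel measurability.

Separation results like the next one are known (Dekel, 1986; Páles, 1989). We give an explicit construction because we need measurability.

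**Lemma 16** *If $T$ has convex level sets and a Borel selection $\theta$, then for each $t\in I$ some Borel affine $v:\mathcal P\to\mathbb R$ satisfies (5) and (6).*

**Proof** By Lemma 11 *iv)*, the complementary subsets $C:=\{T_+<t\}$ and $D:=\{T_+\ge t\}$ of $\mathcal M$ are closed under addition. Pick $s<t<u$ in $I$. By **A1**, $\kappa:=\sup\{b>0:Q_s+bQ_u\in C\}$ lies in $(0,\infty)$. Put $m_0:=Q_s$ and $m_1:=\kappa Q_u$. For $a,b>0$, the measure $am_0+bm_1$ is in $C$ if $a>b$ and in $D$ if $a<b$.

For $m\in\mathcal M$, define

$$L(m):=\{b-a:\ a,b\ge0,\ m+am_0+bm_1\in C\},$$

and define $U(m)$ likewise with $D$. Both sets are non-empty by **A1**, and their union is $\mathbb R$.

Suppose that $b-a\in L(m)$ and $b'-a'\in U(m)$, with the indicated witnesses, and that $b'-a'<\gamma<b-a$. For large $k$, the measure $m+km_0+(k+\gamma)m_1$ is the sum of $m+am_0+bm_1$ and an element of $C$. It is also the sum of $m+a'm_0+b'm_1$ and an element of $D$. This is impossible.

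Hence $v(m):=\sup L(m)=\inf U(m)$ is finite, and for $a,b\ge0$,

$$m+am_0+bm_1\in\begin{cases}C&\text{if }b-a<v(m),\\ D&\text{if }b-a>v(m).\end{cases} \tag{12}$$

The function $v$ is positively homogeneous. It is additive because $L(m)+L(m')\subset L(m+m')$, and likewise for $U$.

If $T_+(m)<t$, then $m+\varepsilon m_1\in C$ for small $\varepsilon>0$, so $v(m)>0$. If $T_-(m)>t$, then $m+\varepsilon m_0\in D$ for small $\varepsilon>0$, so $v(m)<0$. This is (5), and (6) follows from Lemma 11 *iii)*.

Finally, $v(m)>0$ implies $\theta(m)<t$ by (12), and $v(m)<0$ implies $\theta(m)\ge t$ by (6). Also $v(m+am_0+bm_1)=v(m)+a-b$ by (12). Therefore

$$v(m)=\sup\{b-a:\ a,b\in\mathbb Q_{>0},\ \theta(m+am_0+bm_1)<t\},$$

which is a Borel function of $m$. ■

The following fact is due to Christensen (1971). We equip $2^{\mathbb N}$ with the product topology.

**Lemma 17** *If $\rho:2^{\mathbb N}\to\mathbb R$ is finitely additive and Borel, then $\rho(\mathbb N)=\sum_n\rho(\{n\})$.*

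**Proof** Fix $\varepsilon>0$. The preimage of some interval of length $\varepsilon$ is non-meager, and hence comeager in a cylinder. Let $k$ be any sufficiently large integer and $E:=\{n:n>k\}$. Refining the cylinder and using additivity, we find $c$ such that $|\rho(\sigma)-c|\le\varepsilon$ for comeager many $\sigma\subset E$.

For $j\in\{2,3\}$, the maps $\{1,\dots,j\}^E\to2^E$, $\chi\mapsto\chi^{-1}(i)$, are continuous and open. Preimages of comeager sets under them are thus comeager. So $E$ can be partitioned into $j$ sets $\sigma$ as above, which gives $|\rho(E)-jc|\le j\varepsilon$. Hence

$$|\rho(E)|=|3(\rho(E)-2c)-2(\rho(E)-3c)|\le12\varepsilon .$$

Thus $\rho(\{n:n>k\})\to0$ as $k\to\infty$. ■

**Lemma 18** *Let $\mathcal P$ be dominated and stable under reweighting. Then every Borel affine $v:\mathcal P\to\mathbb R$ has the form $v(P)=\mathbb E_Pf$ with $f\in L_1(\mathcal P)$.*

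**Proof** Fix $P$. For bounded measurable $h$ and $c>\sup|h|$, put

$$\ell_P(h):=v((c+h)P)-v(cP).$$

This is independent of $c$ and linear in $h$, and $\ell_P(1)=v(P)$.

Let $\sum_n|h_n|$ be bounded and take $c$ larger than its supremum. By dominated convergence, $\sigma\mapsto(c+\sum_{n\in\sigma}h_n)P$ is a continuous map $2^{\mathbb N}\to\mathcal M$. Lemma 17 therefore gives $\ell_P(\sum_nh_n)=\sum_n\ell_P(h_n)$.

In particular, $B\mapsto\ell_P(\mathbf 1_B)$ is a finite signed measure vanishing on $P$-null sets. Let $g_P\in L_1(P)$ be its density. Every measurable $h:Y\to[0,1]$ has the form $\sum_n2^{-n}\mathbf 1_{B_n}$, so $\ell_P(h)=\mathbb E_P(g_Ph)$ for all bounded measurable $h$. Thus $v(P)=\mathbb E_Pg_P$.

These densities are compatible. Suppose $P=uM$, with $M\in\mathcal P$ and $u$ bounded. The identity

$$(c+h)P+c'M=cP+(c'+uh)M$$

gives $\ell_P(h)=\ell_M(uh)$, so $g_P=g_M$ $P$-almost surely.

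Let $\mu$ dominate $\mathcal P$. By Halmos and Savage (1949), there is a sequence $(P_n)$ in $\mathcal P$ whose common null sets are null for every member of $\mathcal P$. Put $E_n:=\{dP_n/d\mu>0\}$. Define $f:=g_{P_n}$ on $E_n\setminus\bigcup_{k<n}E_k$, and $f:=0$ outside $\bigcup_nE_n$.

For $P\in\mathcal P$, comparison with $M=(P+P_n)/2$ shows that $g_P=g_{P_n}$ $P$-almost surely on $E_n$. Since $P(\bigcup_nE_n)=1$, we obtain $f=g_P$ $P$-almost surely. ■

## Appendix D. Proofs for Section 4

**Proof [Theorem 6]** A monotone identification function yields the estimator by Theorem 4 *ii)*. It yields convex level sets by Theorem 4 *i)* and Lemma 11 *v)*.

Conversely, let $\tau$ be internal and strongly consistent, and fix $t\in I$. The sets $C:=\{\tau<t\}$ and $D:=\{\tau\ge t\}$ are as in Appendix B. Every $P$ with $T_+(P)<t$ is $C$-typical, and every $P$ with $T_-(P)>t$ is $D$-typical. By **A1**, Theorem 14 applies with $P_1=Q_a$ and $P_2=Q_b$, where $a<t<b$ in $I$. It provides a function $f_t$ and a set $Y_t$ of full measure.

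By (11) and the strong law, $\mathbb E_Pf_t\ge0$ if $T_+(P)<t$, and $\mathbb E_Pf_t\le0$ if $T_-(P)>t$. Lemma 11 *ii)* gives (5). Condition (6) follows from Lemma 11 *iii)*, or directly if $T$ is real-valued. So $f_t$ identifies $t$.

Let $r<s$ in $I$. For samples with entries in $Y_r\cap Y_s$,

$$\sum_if_r(x_i)>0\ \Longrightarrow\ \tau(x)<r<s\ \Longrightarrow\ \sum_if_s(x_i)\ge0 .$$

By rational approximation of the weights, $\mathbb E_\eta f_r>0$ implies $\mathbb E_\eta f_s\ge0$ for every finite mixture $\eta$ of point masses in $Y_r\cap Y_s$. Both functions take both signs on this set, since it has full measure and their expectations take both signs. Lemma 12 gives $c>0$ with $cf_r\le f_s$ on $Y_r\cap Y_s$. Now apply Lemma 13 with $J=I\cap\mathbb Q$. ■

**Proof [Theorem 7]** Combine Lemmas 16 and 18. ■

**Proof [Corollary 8 and Theorem 3]** A monotone identification function gives *iv)* by Theorem 4, and *iv)* implies *iii)*. By Theorem 5, *iii)* implies *ii)*, and *ii)* gives a monotone identification function. By Theorem 6, the existence of such a function is equivalent to *i)*.

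Let $\mathcal P$ contain the point masses. If $V$ is a monotone identification function, then (7) gives $T_+(P_x)=\tau_V(x)$, so *v)* holds. Conversely, $P_{xz}$ is a mixture of $P_x$ and $P_z$. The estimator in *v)* is therefore internal by Lemma 11 *iv)*, which gives *i)*.

Let $\mathcal P$ be dominated and stable under reweighting. Clearly *i)* implies *vii)*. Given a weakly consistent $\tau$, put

$$\theta(P):=\tan\Big(\limsup_{n\to\infty}\int_{Y^n}\arctan\tau\,dP^n\Big).$$

Consistency gives $\theta(P)\in T(P)$. Each integral is Lipschitz in $P$ for the total variation metric, so $\theta$ is Borel. Thus *vii)* implies *vi)*, and *vi)* implies *ii)* by Theorem 7.

Theorem 3 is the real-valued case, together with the last sentence of Theorem 6. ■

**Proof [Corollary 9]** Both classes are dominated and stable under reweighting, so Corollary 8 gives *i)* ⇔ *iii)*. Assume these hold. Theorem 5 provides a monotone identification function $V$, and Theorem 4 *iii)* gives *ii)*.

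The normalized $\mu$ belongs to $\mathcal P$, so we may take $w(r):=e^{-|r|}/(1+\int|V(r,\cdot)|\,d\mu)$. Then $\int_I|V(r,y)|w(r)\,dr<\infty$ outside a $\mu$-null set, on which we redefine $V$ as zero. Now (8) is real-valued, which proves *iv)*. Clearly *iv)* implies *iii)*.

Assume *ii)*, and let (10) hold at $t\in I$. Whenever $T(P)<t<T(Q)$, the expectation of $V(t,\cdot)$ vanishes at a proper mixture of $P$ and $Q$, but at neither endpoint. It therefore has opposite signs at $P$ and $Q$. As $P$ and $Q$ are arbitrary, one of $\pm V(t,\cdot)$ identifies $t$. Such levels are dense, so Lemma 13 and Theorem 4 give *iii)*.

Finally, let $T$ be continuous in total variation, let $V$ be monotone, and take $t<u$ in $I$. There is one $\alpha>0$ such that $T((1-\alpha)Q_u+\alpha P)>t$ for all $P\in\mathcal P$. Hence $\mathbb E_PV(t,\cdot)$ is bounded above, uniformly in $P$. Since $\mathcal P$ is order determining, $V(t,\cdot)$ is essentially bounded above. It is essentially bounded below by symmetry.

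Apply this at rational levels and set $V=0$ on the resulting null set. By monotonicity, $\beta(t):=\sup_y|V(t,y)|$ is then finite for all $t\in I$. It is measurable, being the maximum of two monotone functions. The identification function $V/(1+\beta)$ and the score (8) with $w(r):=e^{-|r|}/(1+\beta(r))$ have the stated properties. ■

**Proof [Corollary 10]** In either topology, mixtures depend continuously on their weights, and $x\mapsto P_x$ is continuous on each $Y^n$. So $T$ is mixture continuous and its plug-in estimator is measurable. Almost surely, the empirical distributions converge weakly to $P$. In the Wasserstein case their $p$-th moments converge too, so they converge in the Wasserstein distance. The plug-in estimator is thus strongly consistent, and Corollary 8 *v)* applies. ■
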